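# Ranks of adaptive step-truncation methods as the time step tends to zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-adaptive step-truncation method follows each time step with a low-rank truncation of error at most $\varepsilon\Delta t$. We study whether its ranks stay bounded when the time step and the spatial grid are refined with $\varepsilon$ fixed. For matrices they do, provided the increments have bounded variation $V$ in the nuclear norm. Starting from rank $r_0$, the truncated SVD of smallest admissible rank never exceeds rank $(\sqrt{r_0}+2V/\varepsilon)^2$, and no method can improve the order $V^2/\varepsilon^2$ on this class. For third-order tensors the statement is false: the high-order SVD, with the tolerance shared equally among the modes, can reach almost full rank on smooth problems with $V\le17$. Soft thresholding restores the order $V^2/\varepsilon^2$ for hierarchical Tucker tensors of every order. We deduce error and rank bounds for nonlinear equations under Lipschitz and variation assumptions. For Fokker–Planck equations with smooth data on a torus, integrated by Euler's method under a parabolic step restriction, the rank bounds are uniform in the grid. In two dimensions this yields a rank-adaptive dynamical approximation of bounded rank on any finite time interval.

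**Keywords:** Step-truncation methods · Rank adaptivity · Dynamical tensor approximation · Hierarchical Tucker format · Nuclear norm

## 1 Introduction

Let $\psi(\mathbf x,t)$ solve an evolution equation in $d\ge2$ space variables. Expanding $\psi$ in a finite orthonormal tensor product basis leads to a system
$$
\frac{df}{dt}=\mathbf N(t,f),\qquad f:[0,T]\to\mathbb R^{n_1\times\cdots\times n_d},\tag{1}
$$
whose solution is usually too large to store except in a low-rank format. Dynamical approximation [14] projects (1) onto the tangent spaces of a manifold of fixed rank. The projected equation can be continued as long as the rank does not drop [2]. Its rank-adaptive version [10] adds modes when the normal component of $\mathbf N$ exceeds a threshold.

Step-truncation methods [13, 16] instead compute
$$
a_k=f_k+\Delta t\,\Phi_k,\qquad f_{k+1}=\mathfrak T(a_k),\qquad k=0,\dots,N-1,\tag{2}
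$$
where $\Delta t=T/N$, $\Phi_k$ is the increment of a standard scheme at $t_k=k\Delta t$, and $\mathfrak T$ reduces the rank. Rodgers, Dektor and Venturi [16] proved convergence of order $p$ when the underlying scheme has that order and the ranks are chosen so that
$$
\|a_k-f_{k+1}\|_2\le\varepsilon\Delta t,\tag{3}
$$
with $\varepsilon=M\Delta t^p$. They also connected (3) with the criterion of [10], by letting $\Delta t\to0$ in a single step from a fixed tensor.

This analysis leaves the ranks, and hence the cost, undetermined. The difficulty is that $a_k$ carries an error of order $\varepsilon$ but is compressed to the much finer accuracy $\varepsilon\Delta t$. The gap is widest for PDEs, where stability can force $\Delta t$ far below what accuracy requires. We therefore treat $\varepsilon$ and $\Delta t$ as independent parameters.

Rank bounds are available for other algorithms. Bachmayr and Faldum [3] treat parabolic problems by a space-time method. Bachmayr, Dolbeault and Sachsenmaier [1] combine collocation with thresholded fixed-point iterations for linear Schrödinger equations, and [4] extends this approach to tensors. Closest to our subject, Dolbeault, Sachsenmaier and Zoccolan [11] add recompressions and periodic rank resets to (2) for matrices. The bounds in [1, 4, 11] compare the computed ranks with best approximation ranks of the exact solution, up to a negative power of the step size. In [11] the factor is $\Delta t^{-1}$, and it is shown to be necessary in that setting, where the accuracy is tied to the step. Both [1] and [11] point out that the ranks of the classical method are not understood.

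In this paper we obtain the following results.

* For matrices, the classical method needs no modification. If its increments have variation $V$ in the nuclear norm, its ranks are at most $(\sqrt{r_0}+2V/\varepsilon)^2$ for all step sizes and matrix sizes (Theorem 1).
* For $d=3$ no such bound holds for the high-order SVD with equally shared tolerance (Theorem 2).
* For every $d$, soft thresholding gives a bound of the same form while respecting (3) (Theorem 3).

We apply these results to nonlinear equations (Corollary 1 and Theorem 4). We also apply them to Fokker–Planck equations, whose Lipschitz constants diverge under grid refinement (Theorem 5). The order $V^2/\varepsilon^2$ is optimal over the class of solutions whose time derivative has variation $V$. We do not claim optimality for each individual solution. For large steps and rapidly decaying singular values, the bounds of [1, 4, 11] can be smaller.

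The proofs follow a subgradient of the nuclear norm along the numerical solution. For soft thresholding, the resulting inequality is a discrete form of the classical fact that a convex gradient flow slows down [6]. Our main observation is that the same inequality holds for the truncated SVD of a matrix, although this map is discontinuous.

Section 2 defines the truncations. Section 3 contains the rank bounds and the counterexample, and Section 4 combines the bounds with error estimates. Section 5 identifies the limit $\Delta t\to0$ with a dynamical approximation. Section 6 treats the Fokker–Planck equation. The counterexample is verified in Appendix A.

## 2 Low-rank truncation of time-dependent tensors

Fix a binary dimension tree [12]. It determines $q=2d-3$ matricizations $x^{(\alpha)}$ of a tensor $x$, if the two children of the root are counted once. We write $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm of a matrix, and set
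$$
\operatorname{rank}x=\max_\alpha\operatorname{rank}x^{(\alpha)},\qquad \|x\|_1=\sum_\alpha\|x^{(\alpha)}\|_*.
$$
For $d=2$ we have $q=1$ and $\|x\|_1=\|x\|_*$. For $j=1,2$, the *variation* of a finite sequence is
$$
V_j(\Phi)=\|\Phi_0\|_j+\sum_{k=1}^{N-1}\|\Phi_k-\Phi_{k-1}\|_j+\|\Phi_{N-1}\|_j.
$$
Passing to an initial segment does not increase it. For a function $g$ on $[0,T]$, $V_j(g)$ is the supremum of this quantity over samples at increasing times.

If $x=\sum_i\sigma_iu_iv_i^{\mathrm T}$ is a reduced SVD, we put $\operatorname{sgn}x=\sum_iu_iv_i^{\mathrm T}$. A matrix $Y$ is *dual* to $x$ if its spectral norm is at most one and $\langle Y,x\rangle=\|x\|_*$. These matrices are the subgradients of the nuclear norm at $x$, and $\operatorname{sgn}x$ is one of them.

### 2.1 Truncation by singular value decomposition

For each $\alpha$, choose the smallest rank for which the omitted singular values of $x^{(\alpha)}$ have Euclidean norm at most $\delta/\sqrt q$. Applying the corresponding orthogonal projections, from the root to the leaves, defines the high-order SVD truncation $\mathfrak T^{\mathrm{SVD}}_\delta(x)$. Its error is at most $\delta$ [12], so $\mathfrak T^{\mathrm{SVD}}_{\varepsilon\Delta t}$ satisfies (3). For matrices it is the truncated SVD of smallest rank satisfying (3). Ties may be broken arbitrarily.

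For matrices we also use hard thresholding $\mathfrak T^{\mathrm{hard}}_\tau$, which deletes all singular values not exceeding $\tau$.

### 2.2 Truncation by soft thresholding

Let $S_\alpha$ replace each singular value $\sigma$ of $x^{(\alpha)}$ by $(\sigma-\tau)_+$. Following Bachmayr and Schneider [5], let $\mathfrak T^{\mathrm{soft}}_\tau$ be the composition of these $q$ maps in a fixed order. We recall two properties from [5].

First, $S_\alpha$ is the proximal map of $\tau\|x^{(\alpha)}\|_*$ [7]. Hence $\mathfrak T^{\mathrm{soft}}_\tau$ is nonexpansive in $\|\cdot\|_2$.

Second, $S_\alpha x$ is obtained by applying a contraction, depending on $x$, to the indices in $\alpha$. It is equally obtained by applying a contraction to the complementary indices. Two nodes of the tree are nested or disjoint, so one of these index sets lies on a single side of any other matricization. Therefore $S_\alpha$ increases no singular value of any matricization.

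## 3 Rank stability of step-truncation methods

In this section the increments $\Phi_k$ are arbitrary and may depend on the iterates in any way.

### 3.1 Matrices

Fix $\lambda>0$. From the SVD $a_k=\sum_i\sigma_iu_iv_i^{\mathrm T}$ define
$$
Y_{k+1}=\sum_i\min\Big\{1,\frac{\sigma_i}{\lambda\Delta t}\Big\}u_iv_i^{\mathrm T},\qquad
s_k=\|f_k\|_*-\langle Y_{k+1},f_k\rangle\ge0,\tag{4}
$$
and let $Y_0=\operatorname{sgn}f_0$. These quantities occur only in the analysis.

**Lemma 1 (Dual energy inequality).** *Let $d=2$.*

*(a) If $Y_k$ is dual to $f_k$, then*
$$
\lambda\|Y_{k+1}\|_2^2-\lambda\|Y_k\|_2^2+\frac{2s_k}{\Delta t}\le2\langle\Phi_k,Y_{k+1}-Y_k\rangle.\tag{5}
$$

*(b) Suppose that $f_{k+1}$ is a truncated SVD of $a_k$ which retains no singular value below $\lambda\Delta t$. Then $Y_{k+1}$ is dual to $f_{k+1}$, and $\operatorname{rank}f_{k+1}\le\|Y_{k+1}\|_2^2$.*

*(c) The singular values of $a_k$ not exceeding $\lambda\Delta t$ have Euclidean norm at most $\lambda\Delta t\|Y_{k+1}\|_2$.*

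*Proof.* The matrix $Y_{k+1}$ is dual to
$$
a_k-\lambda\Delta t\,Y_{k+1}=\sum_i(\sigma_i-\lambda\Delta t)_+u_iv_i^{\mathrm T}.
$$
Since $Y_k$ has spectral norm at most one,
$$
\langle Y_{k+1}-Y_k,\;f_k+\Delta t\,\Phi_k-\lambda\Delta t\,Y_{k+1}\rangle\ge0.
$$
The hypothesis of (a) gives $\langle Y_{k+1}-Y_k,f_k\rangle=-s_k$. Moreover,
$$
2\langle Y_{k+1}-Y_k,Y_{k+1}\rangle\ge\|Y_{k+1}\|_2^2-\|Y_k\|_2^2.
$$
This proves (5). In (b), every retained term has coefficient one in (4). Part (c) is also immediate from (4). ∎

If (5) holds for all $k<l$, summation by parts yields
$$
\lambda\|Y_l\|_2^2+\frac2{\Delta t}\sum_{k<l}s_k\le\lambda\|Y_0\|_2^2+2B_l(\Phi),\tag{6}
$$
where
$$
B_l(\Phi)=\langle\Phi_{l-1},Y_l\rangle-\langle\Phi_0,Y_0\rangle-\sum_{k=1}^{l-1}\langle\Phi_k-\Phi_{k-1},Y_k\rangle.
$$
This expression is linear in $(\Phi_0,\dots,\Phi_{l-1})$. With the variations taken over that segment,
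$$
B_l(\Phi)\le V_1(\Phi),\qquad B_l(\Phi)\le V_2(\Phi)\max_{k\le l}\|Y_k\|_2.\tag{7}
$$

**Theorem 1 (Rank bound for matrices).** *Let $d=2$, $r_0=\operatorname{rank}f_0$ and $V\ge V_1(\Phi)$. The following bounds hold for $0\le k\le N$.*

*(i) If $\mathfrak T=\mathfrak T^{\mathrm{SVD}}_{\varepsilon\Delta t}$, then*
$$
\sqrt{\operatorname{rank}f_k}\le\sqrt{r_0}+\frac{2V}{\varepsilon}.
$$

*(ii) Suppose in addition that each $\Phi_k$ has rank at most $\rho\ge1$, and that the nonzero singular values of $f_0$ are at least $\varepsilon\Delta t$. Then*
$$
\operatorname{rank}f_k\le r_0+\frac{2\sqrt{2\rho}\,V}{\varepsilon}.
$$

*Proof.* (i) Excluding the trivial case $r_0=V=0$, choose $\lambda>0$ with
$$
\lambda^2r_0+2\lambda V=\varepsilon^2.
$$
We show by induction that $Y_l$ is dual to $f_l$. This holds for $l=0$. If it holds for all smaller indices, then (6) and (7) give
$$
\|Y_l\|_2^2\le r_0+2V/\lambda=\varepsilon^2/\lambda^2.
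$$
By Lemma 1(c), all singular values of $a_{l-1}$ up to $\lambda\Delta t$ can be discarded within the tolerance $\varepsilon\Delta t$. The truncation has the smallest admissible rank, so it discards them. Lemma 1(b) closes the induction and gives $\operatorname{rank}f_l\le\varepsilon^2/\lambda^2$. Finally,
$$
\frac\varepsilon\lambda=\frac V\varepsilon+\sqrt{\frac{V^2}{\varepsilon^2}+r_0}\le\sqrt{r_0}+\frac{2V}\varepsilon.
$$

(ii) Take $\lambda=\varepsilon/\sqrt{2\rho}$. Suppose that $f_k$ has rank $r$ and no nonzero singular value below $\lambda\Delta t$. Then $a_k$ has rank at most $r+\rho$. By Weyl's inequalities, at least $r-\rho$ of its singular values are at least $\lambda\Delta t$.

Thus at most $2\rho$ nonzero singular values lie below this level. Their Euclidean norm is at most $\varepsilon\Delta t$, and they are discarded. By induction Lemma 1(b) applies at every step, and (6)–(7) give $\operatorname{rank}f_k\le r_0+2V/\lambda$. ∎

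**Remark 1.** For $\mathfrak T^{\mathrm{hard}}_{\lambda\Delta t}$ the mechanism can be seen directly. Put $r_k=\operatorname{rank}f_k$ and $Z_k=\operatorname{sgn}f_k$. Then $\langle Z_{k+1},a_k\rangle$ is the sum of the first $r_{k+1}$ singular values of $a_k$, whereas $\langle Z_k,a_k\rangle$ is at most the sum of the first $r_k$. Since $\langle Z_{k+1}-Z_k,f_k\rangle\le0$,
$$
\lambda(r_{k+1}-r_k)\le\langle\Phi_k,Z_{k+1}-Z_k\rangle,\qquad\text{and hence}\qquad r_k\le r_0+V/\lambda.
$$
The argument is unchanged if $a_k=f_k+\Delta t\,P_k\Phi_kQ_k$, with orthogonal projections satisfying $P_kf_kQ_k=f_k$. It therefore also covers the rank-adaptive Galerkin integrator of [8] when that method truncates by hard thresholding. There $\Phi_k$ is the mean of $\mathbf N$ over the Galerkin substep.

### 3.2 Tensors

For $d\ge3$, a component of $a_k$ can be retained by one projection and annihilated by the others. It then keeps a direction open without ever growing, and arbitrarily weak sources can enter through that direction.

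**Theorem 2 (Unbounded ranks for the high-order SVD).** *Let $d=3$, $T=1$ and $\varepsilon=\sqrt3$. For every $n\ge1$ there is a problem $\dot f=v(t)$ in $\mathbb R^{(n+4)\times(n+4)\times3}$ with the following properties.*

*(i) The source $v$ is $C^\infty$, $V_1(v)\le17$, and $\operatorname{rank}f(0)=2$.*

*(ii) For every $t$, the exact solution is within $2^{-n}$ of a tensor of rank at most $4$.*

*(iii) Scheme (2), with $f_0=f(0)$, $\Phi_k=v(t_k)$ and $\mathfrak T=\mathfrak T^{\mathrm{SVD}}_{\varepsilon\Delta t}$, satisfies $\operatorname{rank}f_N\ge n+2$ whenever $N$ is a sufficiently large multiple of $2n$.*

The proof is in Appendix A. Scaling the data gives an example for any $\varepsilon>0$. We next show that soft thresholding does not have this defect.

**Lemma 2 (The residual controls the rank).** *Let $Y=(x-\mathfrak T^{\mathrm{soft}}_\tau x)/\tau$. Then $|\langle Y,z\rangle|\le\|z\|_1$ for every tensor $z$, and*
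$$
\operatorname{rank}\mathfrak T^{\mathrm{soft}}_\tau x\le\|Y\|_2^2\le q^2\operatorname{rank}x.
$$

*Proof.* The tensor $Y$ is a sum of $q$ terms, one for each $S_\alpha$. The $\alpha$-matricization of the term belonging to $S_\alpha$ has spectral norm at most one and rank at most $\operatorname{rank}x$. This proves the first assertion and the upper bound.

For the lower bound, fix $\alpha$. Its singular values never increase during the sweep, and those which survive $S_\alpha$ decrease there by $\tau$. If the final matricization has rank $r$, its first $r$ singular values are thus smaller than those of $x^{(\alpha)}$ by at least $\tau$. Mirsky's inequality [15],
$$
\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_2^2,
$$
gives $r\tau^2\le\tau^2\|Y\|_2^2$. ∎

**Theorem 3 (Rank bound for hierarchical tensors).** *Let $d\ge2$ and $\mathfrak T=\mathfrak T^{\mathrm{soft}}_{\lambda\Delta t}$. Let $f_0=\mathfrak T(a_{-1})$ for a tensor $a_{-1}$ of rank at most $r_0$, and let $V\ge V_1(\Phi)$. Then*
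$$
\operatorname{rank}f_k\le q^2r_0+\frac{2V}\lambda,\qquad
\|a_k-f_{k+1}\|_2\le\Delta t\sqrt{\lambda^2q^2r_0+2\lambda V}.
$$
*In particular, if $\lambda^2q^2r_0+2\lambda V=\varepsilon^2$, then (3) holds and $\sqrt{\operatorname{rank}f_k}\le q\sqrt{r_0}+2V/\varepsilon$.*

*Proof.* For $k\ge-1$ set $Y_{k+1}=(a_k-f_{k+1})/(\lambda\Delta t)$. Then, for $k\ge0$,
$$
f_{k+1}-f_k=\Delta t(\Phi_k-\lambda Y_{k+1}),\qquad a_k-a_{k-1}=\Delta t(\Phi_k-\lambda Y_k).
$$
Nonexpansiveness gives $\|\Phi_k-\lambda Y_{k+1}\|_2\le\|\Phi_k-\lambda Y_k\|_2$. After squaring, this is (5) with $s_k=0$, so (6) holds. Lemma 2 gives (7) and $\|Y_0\|_2^2\le q^2r_0$. Consequently $\|Y_k\|_2^2\le q^2r_0+2V/\lambda$. Both bounds follow from Lemma 2 and the definition of $Y_k$. ∎

### 3.3 Sharpness of the bounds

The order $V^2/\varepsilon^2$ is needed merely to represent some solutions. Let $f(t)=tVI_m/(2m)$, so that $V_1(\dot f)=V$. The best rank-$r$ error at time $T$ is $TV\sqrt{m-r}/(2m)$. For $m=\lfloor V^2/(8\varepsilon^2)\rfloor\ge1$, an error of at most $T\varepsilon$ forces $r\ge m/2$. Diagonal tensors give the same order for each fixed $d$.

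Theorem 1(ii) is sharp for the algorithm. Take $f_0=0$ and $\Phi_k=2\varepsilon\rho^{-1/2}P_k$, where the $P_k$ are mutually orthogonal projections of rank $\rho$. Each step creates $\rho$ singular values, all nonzero singular values are equal, and at most $\rho/4$ can be discarded. Since $V_1(\Phi)=4N\varepsilon\sqrt\rho$,
$$
\operatorname{rank}f_N\ge\tfrac34N\rho=\tfrac3{16}\sqrt\rho\,V_1(\Phi)/\varepsilon.
$$
The same example shows that the variation cannot be replaced by $\max_k\|\Phi_k\|_*$.

## 4 Convergence with ranks independent of the time step

We now bound the variation of the increments in terms of the problem. The increments are evaluated without internal truncations.

### 4.1 Runge–Kutta and Adams–Bashforth schemes

Let $d=2$ and $\mathbf N(t,x)=\mathbf N_0(x)+v(t)$, where $\mathbf N_0$ is Lipschitz in the nuclear norm and $V_1(v)<\infty$. An example is $\mathbf N_0(x)=\sum_jA_jxB_j$, which includes the rank shock problem of [16].

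The increment of an explicit Runge–Kutta scheme with nodes in $[0,1]$ is a Lipschitz function of $f_k$ and finitely many samples of $v$, uniformly for $\Delta t\le T$. The same holds for an Adams–Bashforth scheme, with finitely many previous iterates as arguments. In both cases
$$
\|\Phi_k\|_*\le K+L\max_{j\le k}\|f_j\|_*,\qquad
\sum_{k\ge1}\|\Phi_k-\Phi_{k-1}\|_*\le K+L\sum_{k\ge1}\|f_k-f_{k-1}\|_*.\tag{8}
$$
The constants depend only on the scheme, $T$, $V_1(v)$, $\|\mathbf N_0(0)\|_*$ and the Lipschitz constant of $\mathbf N_0$. A fixed number of Runge–Kutta starting steps can be absorbed by letting $K$ depend also on $\|f_0\|_*$.

**Corollary 1 (Ranks of the classical matrix schemes).** *Under (8), the method with $\mathfrak T=\mathfrak T^{\mathrm{SVD}}_{\varepsilon\Delta t}$ satisfies*
$$
\sqrt{\operatorname{rank}f_k}\le\sqrt{\operatorname{rank}f_0}+\frac{6(K+L\|f_0\|_*)e^{LT}}{\varepsilon}.
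$$

*Proof.* Let $\beta_k=K+L\max_{j\le k}\|f_j\|_*$. For a truncated SVD,
$$
\|f_{k+1}\|_*+\|a_k-f_{k+1}\|_*=\|a_k\|_*\le\|f_k\|_*+\Delta t\,\beta_k.
$$
It follows that $\beta_k\le\beta_0e^{Lt_k}$ and
$$
\sum_k\|f_{k+1}-f_k\|_*\le\|f_0\|_*+2\Delta t\sum_{k<N}\beta_k.
$$
Now (8) gives
$$
V_1(\Phi)\le2\beta_0+2\beta_0(e^{LT}-1)+\beta_0e^{LT}=3\beta_0e^{LT},
$$
and Theorem 1 applies. ∎

If $\mathbf N$ is also Lipschitz in $\|\cdot\|_2$, the usual Gronwall argument bounds the distance to the untruncated scheme by $C(\|f_0-f(0)\|_2+T\varepsilon)$. The initial rank is controlled by
$$
\sum_{i>r}\sigma_i(x)^2\le\frac{\|x\|_*^2}{r+1},\tag{9}
$$
which gives $\operatorname{rank}\mathfrak T^{\mathrm{SVD}}_\delta x\le\|x\|_*^2/\delta^2$. Thus accuracy $O(\varepsilon)$ relative to the untruncated scheme is attained with ranks $O(\varepsilon^{-2})$, however small $\Delta t$ is.

### 4.2 Euler scheme for general vector fields

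The nuclear norm assumption can be moved from the vector field to the exact solution. Put
$$
M(t,e)=\mathbf N(t,f(t)+e)-\mathbf N(t,f(t)),
$$
and assume that, for some $L>0$,
$$
\|M(t,e)-M(t,e')\|_2\le L\|e-e'\|_2,\qquad
\|M(t,e)-M(t',e)\|_2\le L^2|t-t'|\,\|e\|_2.\tag{10}
$$
This holds for $\mathbf N(t,x)=\mathcal Ax+v(t)$ with $L\ge\|\mathcal A\|$. It also holds for autonomous fields with bounded, Lipschitz continuous derivative. No low-rank structure of $\mathbf N$ is assumed.

**Theorem 4 (Global error and rank).** *Assume (10), and let $\Phi_k=\mathbf N(t_k,f_k)$. Fix $\lambda>0$, any splitting $\dot f=g+w$, and*
$$
\eta\ge\lambda q\sqrt{r_0}+\sqrt{2\lambda V_1(g)}+2V_2(w)+L\|f_0-f(0)\|_2+L\Delta t\,V_2(\dot f).
$$
*Use one of the following truncations:*

*(a) $d\ge2$ and $\mathfrak T^{\mathrm{soft}}_{\lambda\Delta t}$, with $f_0$ and $r_0$ as in Theorem 3;*

*(b) $d=2$ and $\mathfrak T^{\mathrm{hard}}_{\lambda\Delta t}$, with $r_0=\operatorname{rank}f_0$;*

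*(c) $d=2$ and $\mathfrak T^{\mathrm{SVD}}$ with tolerance $6\eta e^{7Lt_k}\Delta t$ at step $k$, with $r_0=\operatorname{rank}f_0$.*

*Then*
$$
\|f_k-f(t_k)\|_2\le\frac\eta Le^{7Lt_k},\qquad
\operatorname{rank}f_k\le\frac{36\eta^2}{\lambda^2}e^{14Lt_k}.
$$

*Proof.* Define $Y_k$ as in Theorem 3 in case (a), and by (4) otherwise. Let
$$
e_k=f_k-f(t_k),\qquad m_k=M(t_k,e_k),\qquad E_l=\|e_0\|_2+\sum_{k<l}\|e_{k+1}-e_k\|_2.
$$
Then $\|e_l\|_2\le E_l$ and $\Phi_k=g(t_k)+w(t_k)+m_k$. Our induction hypothesis is
$$
LE_k\le\eta e^{7Lt_k}\quad(k\le l),\qquad
\|a_k-f_{k+1}\|_2\le6\eta e^{7Lt_k}\Delta t\quad(k<l).
$$
In cases (b) and (c) it also includes that $Y_k$ is dual to $f_k$ for $k\le l$. It holds for $l=0$.

By (10),
$$
V_2(m_0,\dots,m_l)\le2LE_l+L^2\Delta t\sum_{k<l}E_k\le\tfrac{15}7\eta e^{7Lt_l}.
$$
Set $y=\lambda\max_{k\le l+1}\|Y_k\|_2$. Apply (6), using the first estimate of (7) for $g$ and the second for $w$ and $m$. This gives
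$$
y^2\le\lambda^2q^2r_0+2\lambda V_1(g)+2y\Big(V_2(w)+\tfrac{15}7\eta e^{7Lt_l}\Big).
$$
Hence $y\le\eta+\frac{30}7\eta e^{7Lt_l}\le6\eta e^{7Lt_l}$.

In cases (a) and (b), the truncation error at step $l$ is at most $y\Delta t$. In case (c), the required error bound is the tolerance itself, and Lemma 1(c) shows that all singular values up to $\lambda\Delta t$ are discarded. Lemma 2 or Lemma 1(b) now gives $\operatorname{rank}f_{l+1}\le y^2/\lambda^2$, together with duality in cases (b) and (c).

Finally, the local errors $f(t_{k+1})-f(t_k)-\Delta t\,\dot f(t_k)$ have norms summing to at most $\Delta t\,V_2(\dot f)$. Therefore
$$
LE_{l+1}\le\eta+L\Delta t\sum_{k\le l}\big(LE_k+6\eta e^{7Lt_k}\big)\le\eta e^{7Lt_{l+1}}.\qquad∎
$$

For example, let $V\ge V_1(\dot f)$, $w=0$ and $\lambda=\varepsilon^2/V$. Suppose that
$$
q^2r_0\le V^2/\varepsilon^2,\qquad L\|f_0-f(0)\|_2\le\varepsilon,\qquad LV\Delta t\le\varepsilon.
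$$
Then $\eta=5\varepsilon$ is admissible. The error is $O(\varepsilon/L)$ and the ranks are $O(V^2/\varepsilon^2)$, with constants depending only on $LT$. By (9), a high-order SVD of $f(0)$ supplies suitable initial data if $V\ge2qL\|f(0)\|_1$ and $L\Delta t\le\frac12$.

## 5 Convergence of step-truncation to rank-adaptive dynamical approximation

For a matrix $x$ of finite rank, let $A_x$ and $B_x$ be the orthogonal projections onto the kernels of $x^{\mathrm T}$ and $x$. The tangent projection at $x$, for the manifold of matrices of the same rank, is
$$
\mathcal P_xz=z-A_xzB_x.
$$
A uniform rank bound allows us to pass to the limit along whole trajectories, through changes of rank. We regard matrices of growing size as Hilbert–Schmidt operators on fixed Hilbert spaces.

**Proposition 1 (The limit equation).** *Let $d=2$ and fix $\varepsilon$. Consider a sequence of runs of (2) with $\mathfrak T^{\mathrm{SVD}}_{\varepsilon\Delta t}$, with $\Delta t\to0$ and all ranks at most $R$. Suppose that the piecewise linear interpolants of $f_k$ converge uniformly to $x(t)$. Suppose also that the piecewise constant interpolants of $\Phi_k$ converge in $L^2(0,T)$ to $\mathbf N(t,x(t))$. Then $x$ is absolutely continuous, $\operatorname{rank}x(t)\le R$, and for almost every $t$,*
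$$
\dot x=\mathcal P_x\mathbf N(t,x),\qquad\|(I-\mathcal P_x)\mathbf N(t,x)\|_2\le\varepsilon.\tag{11}
$$

*Proof.* The rank bound passes to the limit by lower semicontinuity. The step functions $D_k=(a_k-f_{k+1})/\Delta t$ are bounded by $\varepsilon$. A subsequence converges weakly in $L^2$ to some $D$ with $\|D(t)\|_2\le\varepsilon$ almost everywhere. Hence $x$ is absolutely continuous and $\dot x=\mathbf N(t,x)-D$.

The identities $f_{k+1}^{\mathrm T}D_k=0$ and $D_kf_{k+1}^{\mathrm T}=0$ pass to the limit, since one factor converges uniformly. Thus $D=A_xDB_x$.

All but countably many times $t$ are accumulation points of the set $\{t':\operatorname{rank}x(t')=\operatorname{rank}x(t)\}$. Take such a $t$ at which $x$ is differentiable. Write $x(t')$ in blocks with respect to the row and column spaces of $x(t)$ and their complements. For nearby $t'$ in this set, $x_{11}(t')$ is invertible, and equality of the ranks gives
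$$
x_{22}(t')=x_{21}(t')\,x_{11}(t')^{-1}x_{12}(t')=O(|t'-t|^2).
$$
Therefore $A_x\dot xB_x=0$. This gives $D=A_x\mathbf N(t,x)B_x$, which is (11). ∎

## 6 Application to the Fokker–Planck equation

On the $d$-dimensional flat torus, let
$$
\frac{\partial\psi}{\partial t}=\mathcal A\psi:=\nabla\cdot(\nu\nabla\psi-\boldsymbol\mu\psi),\qquad\psi(\cdot,0)=\psi_0,
$$
where $\nu>0$ and both $\boldsymbol\mu(\mathbf x)$ and $\psi_0$ are $C^\infty$. This includes the equations tested in [16]. Let $\Pi_n$ be the orthogonal projection onto trigonometric polynomials of degree at most $n\ge1$ in each variable. We identify these polynomials with their coefficient tensors in a real orthonormal basis.

We use Euler increments $\Phi_k=\mathcal A_nf_k$, where $\mathcal A_n=\Pi_n\mathcal A$, under the restriction
$$
d\,\nu\,n^2\Delta t\le1.\tag{12}
$$
Since $\|\mathcal A_n\|$ grows like $n^2$, Section 4 gives no bound uniform in $n$. For the truncated SVD we instead exploit the term $s_k$ in (5), which controls the rotation of the singular vectors.

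**Theorem 5 (Ranks independent of the grid).** *Let $0<\varepsilon\le1$ and assume (12). Use either*

*(i) $d=2$, $\mathfrak T=\mathfrak T^{\mathrm{SVD}}_{\varepsilon\Delta t}$ and $f_0=\mathfrak T^{\mathrm{SVD}}_\varepsilon(\Pi_n\psi_0)$; or*

*(ii) $d\ge2$, $\mathfrak T=\mathfrak T^{\mathrm{soft}}_{\varepsilon^2\Delta t}$ and $f_0=\mathfrak T(\mathfrak T^{\mathrm{soft}}_{\varepsilon^2}\Pi_n\psi_0)$.*

*Then, for every $m\ge1$ and $0\le k\le N$,*
$$
\operatorname{rank}f_k\le C\varepsilon^{-2},\qquad
\|f_k-\psi(\cdot,t_k)\|_{L^2}\le C(\varepsilon+\Delta t)+C_mn^{-m}.
$$
*The constants depend on $d,\nu,\boldsymbol\mu,\psi_0$ and $T$, but not on $n$, $\Delta t$ or $\varepsilon$.*

*Proof.* **Regularity.** We use the Sobolev norms
$$
\|x\|_{H^m}^2=\sum_{i=1}^d\|(1-\partial_i^2)^{m/2}x\|_2^2.
$$
For each $i$, a matrix SVD truncation or a map $S_\alpha$ can be written as a contraction acting only on variables other than the $i$-th. None of the truncations in the theorem therefore increases these norms.

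For a polynomial $x$ in the range of $\Pi_n$, put $J=\nu\nabla x-\Pi_n(\boldsymbol\mu x)$, so that $\mathcal A_nx=\nabla\cdot J$. Integration by parts and (12) give
$$
\begin{aligned}
\|x+\Delta t\,\mathcal A_nx\|_{H^m}^2
&\le\|x\|_{H^m}^2-2\Delta t\langle\nabla x,J\rangle_{H^m}+\frac{\Delta t}\nu\|J\|_{H^m}^2\\
&\le\|x\|_{H^m}^2+\frac{\Delta t}\nu\|J-\nu\nabla x\|_{H^m}^2
\le(1+C_m\Delta t)\|x\|_{H^m}^2.
\end{aligned}\tag{13}
$$
Thus every Sobolev norm of $f_k$ is uniformly bounded.

Moreover $\|x\|_1\le C\|x\|_{H^d}$, because $(1-\Delta_\alpha)^{-d/2}$ is Hilbert–Schmidt in the variables of any node $\alpha$. In particular $\|\Phi_k\|_1$ and $\|\mathcal A_n\Phi_k\|_1$ are uniformly bounded.

**Ranks in case (i).** Let $\Lambda=(1-\partial^2)^4$ in one variable. For $x=\sum_i\sigma_iu_iv_i^{\mathrm T}$ define
$$
\mathcal M(x)=\sum_i\sigma_i\big(\langle u_i,\Lambda u_i\rangle+\langle v_i,\Lambda v_i\rangle\big)
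=\langle\operatorname{sgn}x,\Lambda x+x\Lambda\rangle.
$$
For unit vectors $u,v$ we have $\|uv^{\mathrm T}\|_{H^4}^2=\mathcal M(uv^{\mathrm T})\ge1$. Hence
$$
\|\mathcal A_n(uv^{\mathrm T})\|_*\le C\|uv^{\mathrm T}\|_{H^4}\le C\mathcal M(uv^{\mathrm T}),
$$
and summing over an SVD gives
$$
\|\mathcal A_nx\|_*\le C\mathcal M(x).\tag{14}
$$

Define $Y_k$ and $s_k$ by (4), with $\lambda$ to be chosen. No constant below depends on $\lambda$. Let $Z=\operatorname{sgn}a_k$. The matrix $2Y_{k+1}-Z$ has spectral norm at most one, so
$$
\|f_k\|_*-\langle Z,f_k\rangle\le2s_k.
$$
For the singular triples $(\sigma_i,u_i,v_i)$ of $f_k$, both $\|Zv_i-u_i\|^2$ and $\|Z^{\mathrm T}u_i-v_i\|^2$ are at most $2-2u_i^{\mathrm T}Zv_i$. It follows that
$$
\sum_i\sigma_i\big(\|Zv_i-u_i\|^2+\|Z^{\mathrm T}u_i-v_i\|^2\big)\le8s_k.
$$
The regularity bounds give
$$
\sum_i\sigma_i\big(\|\Lambda u_i\|^2+\|\Lambda v_i\|^2\big)\le\|\Lambda^2f_k\|_*+\|f_k\Lambda^2\|_*\le C.
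$$
By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathcal M(a_k)-\mathcal M(f_k)
&=\Delta t\langle Z,\Lambda\Phi_k+\Phi_k\Lambda\rangle
+\sum_i\sigma_i\big(\langle Zv_i-u_i,\Lambda u_i\rangle+\langle Z^{\mathrm T}u_i-v_i,\Lambda v_i\rangle\big)\\
&\le C\Delta t+C\sqrt{s_k}.
\end{aligned}
$$
Truncation splits the SVD of $a_k$, so $\mathcal M(a_k)=\mathcal M(f_{k+1})+\mathcal M(a_k-f_{k+1})$. With $\Sigma_l=\Delta t^{-1}\sum_{k<l}s_k$, summation gives
$$
\sum_{k<l}\mathcal M(a_k-f_{k+1})\le C+C\sqrt{T\Sigma_l}.
$$

Now
$$
\Phi_{k+1}-\Phi_k=\Delta t\,\mathcal A_n\Phi_k-\mathcal A_n(a_k-f_{k+1}).
$$
By (14), $V_1(\Phi_0,\dots,\Phi_{l-1})\le C+C\sqrt{\Sigma_l}$. If $Y_k$ is dual to $f_k$ for $k<l$, then (6) yields
$$
\lambda\|Y_l\|_2^2\le\lambda r_0+C+C\sqrt{\Sigma_l}-2\Sigma_l\le\lambda r_0+C_*,
$$
where $r_0=\operatorname{rank}f_0$. Choose $\lambda$ so that $\lambda^2r_0+C_*\lambda=\varepsilon^2$. The induction in Theorem 1(i) then applies and gives
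$$
\sqrt{\operatorname{rank}f_l}\le\sqrt{r_0}+C_*/\varepsilon.
$$
By (9), $r_0\le C\varepsilon^{-2}$.

**Ranks in case (ii).** Put $\lambda=\varepsilon^2$ and use the variables $Y_k$ from Theorem 3. For any tensor $x$, the tensor $\mathfrak T^{\mathrm{soft}}_\lambda x$ has rank at most $\|x\|_1/\lambda$. It lies within $q\sqrt{\lambda\|x\|_1}$ of $x$, since $\min\{\sigma,\lambda\}^2\le\lambda\sigma$. Lemma 2 therefore gives $\lambda\|Y_0\|_2^2\le C$ and $\|f_0-\Pi_n\psi_0\|_2\le C\varepsilon$.

Here $\Phi_k-\Phi_{k-1}=\Delta t\,\mathcal A_n(\Phi_{k-1}-\lambda Y_k)$. Since $\langle\mathcal A_nY_k,Y_k\rangle\le\frac12\|\nabla\cdot\boldsymbol\mu\|_\infty\|Y_k\|_2^2$,
$$
-\langle\Phi_k-\Phi_{k-1},Y_k\rangle\le C\Delta t\,(1+\lambda\|Y_k\|_2^2).
$$
Inequality (6) and Gronwall's lemma give $\lambda\|Y_k\|_2^2\le C$. Thus the ranks are at most $C\varepsilon^{-2}$, and each truncation error is at most $C\varepsilon\Delta t$.

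**Error.** In both cases the initial truncation error and the sum of the later ones are $O(\varepsilon)$. The exact solution is smooth, so $\Pi_n\psi(\cdot,t_k)$ satisfies the Euler recursion with defect at most $\Delta t(C\Delta t+C_mn^{-m})$. Estimate (13) with $m=0$, together with the projection error, completes the proof. ∎

**Corollary 2 (Global dynamical approximation of finite rank).** *In case (i) of Theorem 5, fix $\varepsilon$ and let $n\to\infty$ subject to (12). A subsequence of the interpolated solutions converges in $C([0,T];H^2)$. Its limit $x$ satisfies (11) with $\mathbf N(t,x)=\mathcal Ax$, and*
$$
\operatorname{rank}x(t)\le C\varepsilon^{-2},\qquad\|x(t)-\psi(\cdot,t)\|_{L^2}\le C\varepsilon\qquad(0\le t\le T).
$$

*Proof.* The interpolants are uniformly Lipschitz in $L^2$ and bounded in $H^3$. Compact embedding, interpolation and the Arzelà–Ascoli theorem give the subsequence. Along it the increments converge uniformly to $\mathcal Ax$. Apply Proposition 1 and Theorem 5. ∎

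## Appendix A. Proof of Theorem 2

Write $h=\Delta t$. For $d=3$ the high-order SVD is the product of three mode projections. With $\varepsilon=\sqrt3$, each projection discards the smallest eigenvalues of its Gram matrix as long as their sum is at most $h^2$.

**The problem.** Let $e_0,\dots,e_n,\xi,\zeta,\omega$ be an orthonormal basis in each of the first two modes. Let $\xi,\zeta,\omega$ be one in the third. Set
$$
\begin{aligned}
c&=\xi\otimes\xi\otimes\xi+\zeta\otimes\zeta\otimes\zeta,\\
b&=\tfrac23\big(e_0\otimes\xi\otimes\omega+\xi\otimes e_0\otimes\omega+e_0\otimes\omega\otimes\xi+\omega\otimes e_0\otimes\xi\big).
\end{aligned}
$$
We take $f(t)=c+tb+g(t)\otimes\zeta$ and $v=\dot f$, where $g(t)$ is the following symmetric matrix on $\operatorname{span}\{e_0,\dots,e_n\}$.

Divide $[0,1]$ into $n$ equal intervals and halve each of them. On the two halves of the $j$-th interval put, respectively,
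$$
g(t)=z\sum_{1\le i<j}e_ie_i^{\mathrm T}+z\chi(t)\,e_0e_0^{\mathrm T},\qquad
g(t)=z\sum_{1\le i<j}e_ie_i^{\mathrm T}+z\,w(t)w(t)^{\mathrm T}.
$$
Here $\chi$ increases from $0$ to $1$, and $w=\cos\phi\,e_0+\sin\phi\,e_j$ with $\phi$ increasing from $0$ to $\pi/2$. Both functions are smooth, with all derivatives zero at the endpoints.

Choose $z>0$ so small that $\|\dot g\otimes\zeta\|_1$ and $\|\ddot g\otimes\zeta\|_1$ never exceed $2^{-n}$. Since $\|b\|_1\le8$ and $\operatorname{rank}(c+tb)\le4$, properties (i) and (ii) hold.

**One step.** Assume $2n$ divides $N$. Let $E=\operatorname{span}\{e_0,\dots,e_{j-1}\}$ on the first half of the $j$-th interval, and $E=\operatorname{span}\{e_0,\dots,e_j\}$ on the second. We prove inductively that
$$
f_k=c+g_k\otimes\zeta,\qquad\beta_k:=\|g_k-g(t_k)\|_2\le z/8,
$$
with $g_k$ symmetric and supported on $E$. Constants may now depend on $n$, but not on $h$.

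Put $G_k=g_k+h\dot g(t_k)$. For small $h$ we have $\|G_k-g(t_k)\|_2\le z/4$ and $h<z/4$. The tensor to be truncated is $a_k=c+hb+G_k\otimes\zeta$.

Its third Gram matrix is diagonal. The entries at $\xi$ and $\zeta$ are at least $1$, and the entry at $\omega$ is $\frac89h^2$. Thus the third projection removes exactly $\omega$.

The first two Gram matrices coincide and are block diagonal. Their entries at $\xi,\zeta,\omega$ are $1+\frac49h^2$, $1$ and $\frac49h^2$. Their only other nonzero block is
$$
\Gamma_k=G_k^2+\tfrac89h^2e_0e_0^{\mathrm T}\quad\text{on }E.
$$
At least $\dim E-1$ eigenvalues of $G_k$ are at least $3z/4$. Hence at most one eigenvalue $\gamma$ of $\Gamma_k$ on $E$ is at most $h^2$. The direction $\omega$ is therefore always discarded, and $\gamma$ is discarded exactly when $\gamma\le\frac59h^2$.

Every term of $b$ contains a factor $\omega$, so the truncation removes $b$ entirely. We obtain $f_{k+1}=c+g_{k+1}\otimes\zeta$ with
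$$
g_{k+1}=P_kG_kP_k,
$$
where $P_k$ is the spectral projection of $\Gamma_k$ for eigenvalues above $\frac59h^2$.

**First halves.** Suppose that a unit vector $x\in E$ satisfies $x^{\mathrm T}\Gamma_kx\le\frac59h^2$. Then $\langle x,e_0\rangle^2\le\frac58$ and $\|G_kx\|\le h$. On the other hand,
$$
\|G_kx\|\ge z\sqrt{3/8}-z/4>h,
$$
a contradiction. Thus $g_{k+1}=G_k$ and $\beta_{k+1}\le\beta_k+Ch^2$.

**Second halves.** Here $g(t)$ has a simple zero eigenvalue on $E$, and its other eigenvalues equal $z$. The smallest eigenvalue $\ell$ is a smooth function of a symmetric matrix on the $z/4$-neighborhood of this curve. Differentiating $\ell(g(t))=0$ gives $D\ell(g(t))\dot g(t)=0$. Taylor's formula then yields
$$
|\ell(G_k)|\le|\ell(g_k)|+Ch(\beta_k+h).\tag{15}
$$
If a unit eigenvector $x$ of $\Gamma_k$ is discarded, then $\|G_k^2x\|\le2h^2$. Expanding $x$ in eigenvectors of $G_k$ gives
$$
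\|G_k-g_{k+1}\|_2\le2\|G_kx\|\le2|\ell(G_k)|+8h^2/z.\tag{16}
$$
After such a step $g_{k+1}$ is singular on $E$, so $\ell(g_{k+1})=0$ as long as the induction hypothesis holds. After any other step $g_{k+1}=G_k$.

Let $k_0$ be the first index of the half interval. Then $|\ell(g_{k_0})|\le\beta_{k_0}$. Sum (15) between successive discarding steps, insert the result in (16), and add the local Euler errors. This gives
$$
\beta_{k+1}\le3\beta_{k_0}+Ch\sum_{i=k_0}^k(\beta_i+h).
$$
By Gronwall's lemma, $\beta_{k+1}\le C(\beta_{k_0}+h)$.

There are $2n$ half intervals and $\beta_0=0$, so $\beta_k\le Ch$ throughout. For small $h$ this closes the induction. At the final time, $g_N$ is within $z/8$ of $z\sum_{i=1}^ne_ie_i^{\mathrm T}$ and has rank at least $n$. The first matricization of $f_N$ therefore has rank at least $n+2$. ∎
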